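# On the Rate of Convergence of the Regularized Lagrange Function Method for Improper Problems of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex programming problem with possibly inconsistent constraints is corrected by the residual method (the least correction is assumed to exist) and approximated by saddle points of the regularized Lagrange function. The known estimate of the primal error requires Kuhn–Tucker multipliers and has order $\sqrt\beta$, where $\beta$ is the dual regularization parameter. We estimate the distance from the primal point to its limit as $\beta\to0$ without assuming that multipliers exist. If the constraint violation satisfies an error bound of order $p>1$ and the functions have locally Lipschitz derivatives of order $N\ge p$, this distance is $O(\beta^{1/(p-1)})$, which doubles the standard exponent. For integer $p$ and $N=p-1$, the standard exponent cannot be improved. For functions with locally Lipschitz Hessians, we give a necessary and sufficient condition for the order $\beta$; it is weaker than the Kuhn–Tucker conditions. We also find the best general exponent for convex polynomials of a given degree and the exact order for each problem with convex quadratic functions.

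**Keywords:** convex programming, improper problem, optimal correction, regularized Lagrange function, error bound, rate of convergence.

## INTRODUCTION

In [1], Skarin combined the residual method with the regularized Lagrange function to correct improper problems [2] of convex programming (CP). Penalty implementations of the residual method and the choice of its parameters were later studied in [3, 4]. The subject of this paper is the accuracy of the method from [1].

We start from the CP problem
$$\min\{f_0(x): f(x)\le0\},\tag{1}$$
where $f=[f_1,\dots,f_m]$ and all the functions $f_0,\dots,f_m$ are convex and differentiable on $\mathbb R^n$. The constraints may be inconsistent. Fix $\delta>\inf f_0$ and put $M=\{x:f_0(x)\le\delta\}$ and $X_\xi=\{x:f(x)\le\xi\}$. We assume throughout that the Euclidean norm $\|f^+(x)\|$ attains its minimum on $M$. Then the convex set $\{\xi\ge0:X_\xi\cap M\ne\emptyset\}$ has a unique element $\bar\xi$ of least norm. The residual method replaces (1) by the problem
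$$\min\{\|x\|^2:x\in S\},\qquad S=X_{\bar\xi}\cap M,\tag{2}$$
whose solution we denote by $\tilde x$.

Fix $\alpha>0$. For $\beta>0$, let $x^\beta$ be the primal component of the saddle point of the function
$$f_0(x)+(\lambda,f(x))+\alpha\|x\|^2-\beta\|\lambda\|^2$$
on $M\times\mathbb R^m_+$. The main result of [1], Theorem 5, assumes that problem (2) has multipliers $u_0,\dots,u_m\ge0$,
$$2\tilde x+\sum_{i=0}^m u_i\nabla f_i(\tilde x)=0,\qquad u_0(f_0(\tilde x)-\delta)=0,\qquad u_i(f_i(\tilde x)-\bar\xi_i)=0\quad(i\ge1),\tag{3}$$
and that $\alpha u_0>1$. It gives estimates of order $\beta$ for the constraints and the objective, and the estimate
$$\|x^\beta-\tilde x\|\le C\sqrt\beta.\tag{4}$$
Assumption (3) is restrictive, because problem (2) never satisfies Slater's condition when $\bar\xi\ne0$.

Without multipliers, one can use an error bound. Put $\Phi(x)=\|f^+(x)\|^2-\|\bar\xi\|^2$, and let $\rho(x,S)$ be the distance from $x$ to $S$. The points $x^\beta$ always have a limit $\bar x\in S$ as $\beta\to0$. Suppose that, for some $p>1$,
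$$\rho(x,S)^p\le C\,\Phi(x)\qquad\text{for all }x\in M\text{ near }\bar x.\tag{5}$$
Penalization under such a condition was analyzed in [5] and by Song, Shi, and Jiang [6, Theorem 4], who obtained the sharp order $\beta^{1/(p-1)}$ for the objective value. Passing from values to points by strong convexity costs a square root and gives $\|x^\beta-\bar x\|=O(\beta^{1/(2(p-1))})$. We call this the standard estimate. For convex polynomials of degree at most $d$, the error bound of Yi, Li, and Pong [7] gives (5) with $p=2d^k$, where $k=\min\{n,m+1\}$. Together, these results yield the order $\beta^{1/(4d^k-2)}$.

The square root is known to be avoidable in some cases. For consistent problems, the quadratic penalty has error $O(\beta)$ under a constraint qualification and a second-order sufficient condition [8]; see [9] for Lipschitz estimates in degenerate problems that have multipliers. Lu, Su, and Tan [10] found exact primal orders of multiplier methods in a model with homogeneous contact and noted that the square-root estimate can miss them. Augmented Lagrangian methods for inconsistent problems are treated in [11, 12].

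We show that sufficient smoothness always removes the square root. Write $C^{N,1}$ for the class of functions whose derivatives of order $N$ exist and are locally Lipschitz. Section 1 contains auxiliary statements, including conditions for $\bar x=\tilde x$ that cover the hypotheses of [1]. In Section 2, we prove the main result: if (5) holds and $f_i\in C^{N,1}$ with $N\ge p$, then $\|x^\beta-\bar x\|=O(\beta^{1/(p-1)})$. Section 3 characterizes the order $\beta$ for $C^{2,1}$ functions; in particular, for these functions $\sqrt\beta$ in (4) can be replaced by $\beta$.

In Section 4, we obtain the unimprovable order $\beta^{1/(d^k-1)}$ for polynomial problems with nonconstant constraints and $\bar\xi\ne0$. We also show that, in a problem with quadratic functions, the error either vanishes for small $\beta$ or has exact order $\beta^{1/(2^\kappa-1)}$ with an explicitly described integer $\kappa$. Section 5 shows that additional smoothness is indispensable: under the hypotheses of [1] alone, (4) cannot be improved. In contrast to [1], our estimates are stated for small $\beta$, and their constants are not explicit.

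## 1. THE REGULARIZED LAGRANGE FUNCTION AND THE CORRECTED PROBLEM

Below, $C$ and $\gamma$ are positive constants that may change from line to line. They may depend on the problem, $\alpha$, and $\delta$, but not on $\beta$ or on the variable points. The notation $a\asymp b$ means $\gamma b\le a\le Cb$. Estimates involving $\beta$ are asserted for all sufficiently small $\beta>0$.

Put $F(x)=f_0(x)+\alpha\|x\|^2$ and $e(x)=f^+(x)-\bar\xi$. By the definition of $\bar\xi$, we have $\Phi\ge0$ on $M$, $S=\{x\in M:\Phi(x)=0\}$, and $e=0$ on $S$. Maximization in $\lambda$ shows that $x^\beta$ is the unique minimizer of $F+\Phi/(4\beta)$ on $M$. Define
$$\bar x=\arg\min_{x\in S}F(x),\qquad c=\nabla F(\bar x),\qquad z^\beta=x^\beta-\bar x,\qquad\rho_\beta=\rho(x^\beta,S).$$

**Lemma 1.** *We have $x^\beta\to\bar x$ as $\beta\to0$, and*
$$\frac{\Phi(x^\beta)}{4\beta}+\alpha\|z^\beta\|^2\le-(c,z^\beta)\le\|c\|\rho_\beta.\tag{6}$$

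**Proof.** The first inequality follows from
$$F(x^\beta)+\frac{\Phi(x^\beta)}{4\beta}\le F(\bar x),\qquad F(x^\beta)\ge F(\bar x)+(c,z^\beta)+\alpha\|z^\beta\|^2.$$
The second holds because $(c,a-\bar x)\ge0$ for the projection $a$ of $x^\beta$ onto $S$. Since $\rho_\beta\le\|z^\beta\|$, (6) shows that $z^\beta$ is bounded and $\Phi(x^\beta)\to0$. Hence all limit points of $x^\beta$ lie in $S$, so $\rho_\beta\to0$. Applying (6) again gives $z^\beta\to0$. ∎

**Lemma 2.** *The equality $\bar x=\tilde x$ holds in each of the following cases:*

(a) *$f_0=\delta$ on $S$;*

(b) *conditions (3) hold and $\alpha u_0\ge1$;*

(c) *the point of least norm in $X_{\bar\xi}$ does not belong to $M$, and $\alpha$ is sufficiently large.*

*In general, $\|\bar x-\tilde x\|\le\|\nabla f_0(\tilde x)\|/(2\alpha)$.*

**Proof.** Case (a) is obvious. In case (b), we have $f_0(\tilde x)=\delta$ and $\|x\|^2+u_0(f_0(x)-\delta)\ge\|\tilde x\|^2$ on $X_{\bar\xi}$. Therefore, for $x\in S$,
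$$F(x)-\delta\ge\alpha\big[\|x\|^2+u_0(f_0(x)-\delta)\big]\ge\alpha\|\tilde x\|^2=F(\tilde x)-\delta.$$

In case (c), we may assume that (a) fails. Then the single constraint $f_0\le\delta$ satisfies Slater's condition on $X_{\bar\xi}$ and has a multiplier $u_0$ relative to this set. If $u_0$ were zero, $\tilde x$ would be the point of least norm in $X_{\bar\xi}$. So $u_0>0$, and the preceding argument applies for $\alpha\ge1/u_0$.

Finally, strong convexity and the optimality of $\bar x$ and $\tilde x$ give
$$2\alpha\|\tilde x-\bar x\|^2\le(\nabla F(\tilde x),\tilde x-\bar x)\le(\nabla f_0(\tilde x),\tilde x-\bar x).\qquad∎$$

In cases (a)–(c), every estimate of $\|z^\beta\|$ below is thus an estimate of $\|x^\beta-\tilde x\|$. Upper estimates also carry over to $|f_0(x^\beta)-f_0(\bar x)|$ and $\|e(x^\beta)\|$, since convex functions are locally Lipschitz.

Put $g_0=f_0-\delta$ and $g_i=f_i-\bar\xi_i$ for $i\ge1$. Let
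$$I=\{i\ge0:g_i(\bar x)=0\},\qquad b_i=\nabla f_i(\bar x),\qquad q_i(z)=g_i(\bar x+z)-(b_i,z)\quad(i\in I).$$
The functions $q_i$ are convex and nonnegative. Since $\delta>\inf f_0$, the set $M$ satisfies Slater's condition, and $b_0\ne0$ if $0\in I$.

The point $\bar x$ minimizes $\Phi$ on $M$. Hence, with $\eta_i=\bar\xi_i$ for $i\ge1$ and a suitable $\eta_0\ge0$,
$$\sum_{i=0}^m\eta_ib_i=0,\qquad I_1:=\{i:\eta_i>0\}\subset I.\tag{7}$$
Consequently, the function $h(x)=\sum_i\eta_ig_i(x)=\sum_{i\in I_1}\eta_iq_i(x-\bar x)$ is nonnegative. Near $\bar x$, for $i\ge1$, we have $e_i=g_i$ if $i\in I_1$ and $e_i=g_i^+$ otherwise. Therefore, near $\bar x$,
$$\Phi=2h-2\eta_0g_0+\|e\|^2,\qquad\nabla\Phi=2\nabla h-2\eta_0\nabla f_0+2\sum_{i=1}^me_i\nabla f_i.\tag{8}$$
On $M$, all three terms of $\Phi$ are nonnegative. So, for $x=\bar x+z\in M$ near $\bar x$,
$$\|e(x)\|\le\Phi(x)^{1/2},\qquad(b_i,z)\le g_i(x)\le\Phi(x)^{1/2}\ \ (i\in I),\qquad q_i(z)+(b_i,z)^2\le C\Phi(x)\ \ (i\in I_1).\tag{9}$$
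In the last inequality, the lower bound for $(b_i,z)$ follows from (7) and the upper bounds for the other products $(b_j,z)$.

The point $x^\beta$ is characterized in $M$ by the conditions
$$\nabla F(x^\beta)+\sum_{i=0}^m\lambda_i\nabla f_i(x^\beta)=0,\qquad\lambda_i=\frac{f_i^+(x^\beta)}{2\beta}\ \ (i\ge1),\qquad\lambda_0\ge0,\quad\lambda_0g_0(x^\beta)=0.\tag{10}$$
Since $x^\beta\to\bar x$, and $b_0\ne0$ when $0\in I$, they imply
$$\lambda_i\le C/\beta\ \text{ for all }i\ge0;\qquad\text{if }\lambda_i>0,\text{ then }i\in I\text{ and }|g_i(x^\beta)|\le\|e(x^\beta)\|.\tag{11}$$

The next lemma disposes of the constraints whose multipliers $\lambda_i$ remain bounded.

**Lemma 3.** *Let $f_0,\dots,f_m\in C^{1,1}$, let $V$ be a subspace, and let $E\subset I$. Suppose that, for $\beta$ in some set and some $t=t(\beta)\ge0$,*
$$|(c,z^\beta)|+\|e(x^\beta)\|+\rho(z^\beta,V)\le Ct,\qquad\lambda_i\le C\quad(i\notin E).\tag{12}$$
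*Then, for small $\beta$ in this set, $z^\beta=y+v$, where $\|y\|\le\min\{Ct,\|z^\beta\|\}$, $v\in V$, and*
$$2\alpha\|v\|^2\le Ct\|v\|-\sum_{i\in E}\lambda_i(\nabla f_i(x^\beta),v).\tag{13}$$

**Proof.** Let $J=\{i\notin E:\lambda_i>0\}$. By (6), $\|z^\beta\|^2\le Ct$. By (11), for $i\in J$,
$$|(b_i,z^\beta)|\le|g_i(x^\beta)|+C\|z^\beta\|^2\le Ct.$$
Let $y$ be the orthogonal projection of $z^\beta$ onto the subspace spanned by $V^\perp$, $c$, and the vectors $b_i$, $i\in J$. There are finitely many possible sets $J$, so $\|y\|\le Ct$. The vector $v=z^\beta-y$ lies in $V$.

The function $\ell=F+\sum_{i\in J}\lambda_if_i$ satisfies $(\nabla\ell(\bar x),v)=0$, and its gradient is Lipschitz near $\bar x$ uniformly in $\beta$. By strong convexity,
$$2\alpha\|v\|^2\le(\nabla\ell(x^\beta)-\nabla\ell(\bar x+y),v)\le(\nabla\ell(x^\beta),v)+C\|y\|\|v\|.$$
Now (13) follows from (10). ∎

Lower estimates will come from the following statement.

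**Lemma 4.** (a) *Let $r>1$. Suppose that, for all small $s>0$, there are points $x(s)\in M$ with $F(x(s))\le F(\bar x)-\gamma s$ and $\Phi(x(s))\le Cs^r$. Then $-(c,z^\beta)\ge\gamma\beta^{1/(r-1)}$ and hence $\|z^\beta\|\ge\gamma\beta^{1/(r-1)}$.*

(b) *If $f_0,\dots,f_m\in C^{1,1}$, then either $x^\beta=\bar x$ for all small $\beta$ or $\|z^\beta\|\ge\gamma\beta$.*

**Proof.** (a) We have
$$(c,z^\beta)\le F(x^\beta)-F(\bar x)\le F(x(s))+\frac{\Phi(x(s))}{4\beta}-F(\bar x)\le-\gamma s+\frac{Cs^r}{\beta}.$$
Take $s=\varepsilon\beta^{1/(r-1)}$ with a small fixed $\varepsilon>0$.

(b) Suppose that $\|z^\beta\|/\beta\to0$ along a sequence $\beta\to0$. By (8) and (10),
$$\nabla F(x^\beta)+\Big(\lambda_0-\frac{\eta_0}{2\beta}\Big)\nabla f_0(x^\beta)=O(\|z^\beta\|/\beta).$$
In the limit, $c+\mu b_0=0$ for some number $\mu$, where $\mu=0$ if $0\notin I$ and $\mu\ge0$ if $\eta_0=0$. By (7), for every small $\beta$ the point $\bar x$ satisfies (10) with $\lambda_0=\mu+\eta_0/(2\beta)\ge0$. Thus $x^\beta=\bar x$. ∎

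## 2. A CP PROBLEM WITH SMOOTH FUNCTIONS

The multipliers of the constraints that are active on all of $S$ can grow like $1/\beta$. To compensate for this growth, we show that the gradients of these constraints are almost orthogonal to $S$.

We use the following consequence of the equivalence of norms.

(P) *For fixed $r$ and $\theta_0>0$, the coefficients of a univariate polynomial of degree at most $r$ are bounded by $C$ times its maximum modulus on $[0,\theta_0]$.*

Applying (P) to Taylor polynomials of convex functions is a familiar device in harmonic analysis [13]. For a differentiable convex function $\varphi$, put
$$D_\varphi(a,x)=\varphi(a)-\varphi(x)-(\nabla\varphi(x),a-x)\ge0.$$

**Lemma 5.** *Let a convex function $\varphi\in C^{N,1}$, $N\ge2$, be constant on $S$, and let $V$ be the subspace parallel to the affine hull of $S$. Then, for $a\in S$, $\|a-\bar x\|\le1$, $\|y\|\le1$, and $v\in V$,*
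$$|(\nabla\varphi(a+y),v)|\le C\big(D_\varphi(a,a+y)+\|y\|^N\big)\|v\|.\tag{14}$$

**Proof.** We may assume that $\|v\|=1$. At a point of the relative interior $\operatorname{ri}S$, the gradient of $\varphi$ is orthogonal to $V$. Subtracting the tangent affine function at this point changes neither side of (14). So we may also assume that $\varphi\ge0$ everywhere and $\varphi=0$ on $S$. Then $\nabla\varphi=0$ on $S$.

Let $T_a(y)$ and $T_{a,v}(y)$ be the Taylor polynomials of degree $N-1$ at $y=0$ of the functions $\varphi(a+y)$ and $(\nabla\varphi(a+y),v)$. For $a$ in a bounded set and $\|y\|\le1$, both remainders are at most $C\|y\|^N$ in modulus.

The polynomials $T_a$, $a\in\operatorname{ri}S$, span a finite-dimensional space $\mathcal P$. Choose a basis $T_{a_1},\dots,T_{a_l}$ of it with $a_j\in\operatorname{ri}S$; the basis may be empty. For $a\in\operatorname{ri}S$,
$$T_{a,v}=\lim_{s\to0}\frac{T_{a+sv}-T_a}{s}\in\mathcal P.$$
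By continuity, $T_{a,v}\in\mathcal P$ for all $a\in S$. The coordinates of $T_{a,v}$ in the chosen basis are bounded for the $a$ and $v$ under consideration. Therefore,
$$|(\nabla\varphi(a+y),v)|\le C\sum_{j=1}^l|T_{a_j}(y)|+C\|y\|^N.\tag{15}$$

Since $a_j\in\operatorname{ri}S$, there is $\theta_0\in(0,1)$, independent of $a$ and $j$, such that $a'=(a_j-\theta a)/(1-\theta)\in S$ for $0\le\theta\le\theta_0$. We have $a_j+\theta y=\theta(a+y)+(1-\theta)a'$, so convexity gives $0\le\varphi(a_j+\theta y)\le\varphi(a+y)$. Hence $|T_{a_j}(\theta y)|\le\varphi(a+y)+C\|y\|^N$ on $[0,\theta_0]$. By (P),
$$|T_{a_j}(y)|\le C\big(\varphi(a+y)+\|y\|^N\big).\tag{16}$$

It remains to estimate $\varphi(a+y)$. Write $T_a(sy)=\sum_{j=2}^{N-1}\pi_js^j$ and consider
$$\psi(s)=D_\varphi(a,a+sy)=s(\nabla\varphi(a+sy),y)-\varphi(a+sy).$$
We have $\psi(0)=0$ and $\psi'(s)=s(\nabla^2\varphi(a+sy)y,y)\ge0$, so $0\le\psi(s)\le\psi(1)$ on $[0,1]$. By Taylor's formula, $\psi(s)$ differs from $\sum_j(j-1)\pi_js^j$ by at most $C\|y\|^N$ on this interval. Thus (P) gives $|\pi_j|\le C(\psi(1)+\|y\|^N)$, and
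$$\varphi(a+y)\le C\big(D_\varphi(a,a+y)+\|y\|^N\big).$$
Together with (15) and (16), this proves (14). ∎

**Theorem 1.** *Let $f_0,\dots,f_m\in C^{N,1}$, $N\ge2$. Then*
$$\|x^\beta-\bar x\|\le C\Big(\rho_\beta+\frac{\rho_\beta^N}{\beta}\Big).\tag{17}$$
*If, in addition, condition (5) holds with $1<p\le N$, then*
$$\|x^\beta-\bar x\|\le C\rho_\beta\le C\beta^{1/(p-1)}.\tag{18}$$

**Proof.** Put $t=\rho_\beta+\rho_\beta^N/\beta$. Since $z^\beta$ is bounded, it suffices to prove (17) for those $\beta$ for which $t\le1$. Let $V$ be as in Lemma 5, let $E=\{i:g_i=0\text{ on }S\}$, and let $a$ be the projection of $x^\beta$ onto $S$.

By (10),
$$\sum_{i=0}^m\lambda_iD_{f_i}(a,x^\beta)=\sum_{i=0}^m\lambda_ig_i(a)-\sum_{i=0}^m\lambda_ig_i(x^\beta)+(\nabla F(x^\beta),a-x^\beta).$$
Here $g_i(a)\le0$. Moreover, since $\|f^+(x^\beta)\|\ge\|\bar\xi\|$,
$$2\beta\sum_{i=0}^m\lambda_ig_i(x^\beta)=\|f^+(x^\beta)\|^2-(f^+(x^\beta),\bar\xi)\ge0.$$
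Hence $\sum_i\lambda_iD_{f_i}(a,x^\beta)\le C\rho_\beta$, and every term of this sum is nonnegative. Apply Lemma 5 to the functions $f_i$, $i\in E$, and use $\lambda_i\le C/\beta$. We obtain
$$\sum_{i\in E}\lambda_i|(\nabla f_i(x^\beta),v)|\le Ct\|v\|\qquad(v\in V).\tag{19}$$

Next, we bound the remaining multipliers. For each $i\in I\setminus E$, there is a point of $S$ at which $g_i<0$. If $a^0$ is the mean of these points, then $w=a^0-\bar x\in V$ and $(b_i,w)\le g_i(a^0)<0$ for all $i\in I\setminus E$. Thus $(\nabla f_i(x^\beta),w)\le-\gamma$ for these $i$. Taking the inner product of (10) with $w$ and using (11) and (19), we find $\sum_{i\notin E}\lambda_i\le C$.

Further, $|(c,z^\beta)|\le C\rho_\beta$ by (6), $\|e(x^\beta)\|=\|e(x^\beta)-e(a)\|\le C\rho_\beta$, and $\rho(z^\beta,V)\le\rho_\beta$. So Lemma 3 applies. Inequalities (13) and (19) give $\|v\|\le Ct$, which proves (17).

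Under (5), inequality (6) gives $\rho_\beta^p\le C\Phi(x^\beta)\le C\beta\rho_\beta$. Hence $\rho_\beta\le C\beta^{1/(p-1)}$ and $\rho_\beta^N/\beta\le\rho_\beta^p/\beta\le C\rho_\beta$. This proves (18). ∎

**Corollary 1.** *If $f_0,\dots,f_m$ are real analytic, then $\|x^\beta-\bar x\|\asymp\rho(x^\beta,S)$, and both quantities are $O(\beta^\theta)$ for some $\theta>0$.*

**Proof.** By the Łojasiewicz error bound for analytic systems [14], there is $\nu>0$ such that $\rho(x,S)\le C(\max_ig_i^+(x))^\nu$ near $\bar x$. By (9), condition (5) holds for some $p>1$. Apply Theorem 1 with an integer $N\ge p$. ∎

## 3. A CRITERION FOR CONVERGENCE OF ORDER $\beta$

In this section, no error bound is assumed. Put $H_i=\nabla^2f_i(\bar x)$. For $J\subset I$, define the polyhedral cone
$$K(J)=\{w:(b_i,w)\le0\ \ (i\in I),\quad H_iw=0\ \ (i\in J)\}.$$
By Farkas' lemma, its polar is $K(J)^\circ=\operatorname{cone}\{b_i:i\in I\}+\sum_{i\in J}\operatorname{Im}H_i$. Consider the condition
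$$-c\in\operatorname{cone}\{b_i:i\in I\}+\sum_{i\in I_1}\operatorname{Im}H_i.\tag{20}$$
Without the last sum, this is the Kuhn–Tucker condition for the minimization of $F$ on $S$. The last sum plays the role of the source conditions in Tikhonov regularization [15].

**Theorem 2.** *Let $f_0,\dots,f_m\in C^{2,1}$. Then $\|x^\beta-\bar x\|=O(\beta)$ if and only if (20) holds. If (20) fails, then $\|x^\beta-\bar x\|\ge\gamma\beta^{1/2}$. If it fails and $f_0,\dots,f_m\in C^{3,1}$, then $\|x^\beta-\bar x\|\ge\gamma\beta^{1/3}$.*

**Proof.** We first show that, for small $z$,
$$\|H_iz\|^2\le Cq_i(z)\qquad(i\in I).\tag{21}$$
Indeed, let $y$ be the projection of $z$ onto $\operatorname{Im}H_i$. Since $\nabla q_i(y)=H_iy+O(\|y\|^2)$ and $(H_iy,z-y)=0$, convexity gives
$$q_i(z)\ge q_i(y)+(\nabla q_i(y),z-y)\ge\tfrac12(H_iy,y)-C\|y\|^2\|z\|\ge\gamma\|y\|^2.$$

Suppose that (20) holds. By (9) and (21), $-(c,z^\beta)\le C\Phi(x^\beta)^{1/2}$. Then (6) gives
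$$\Phi(x^\beta)^{1/2}+|(c,z^\beta)|+\|z^\beta\|^2\le C\beta.$$
We verify (12) for
$$t=\beta,\qquad E=I_1,\qquad V=\{v:(b_i,v)=0,\ H_iv=0\ \ (i\in I_1)\}.$$
Its first part follows from (9) and (21). For $i\ge1$, $i\notin I_1$, we have $\lambda_i=e_i(x^\beta)/(2\beta)\le C$. If $0\notin I$, then $\lambda_0=0$. If $0\in I\setminus I_1$, we use the estimate
$$\|\nabla h(x^\beta)\|\le\sum_{i\in I_1}\eta_i\|H_iz^\beta\|+C\|z^\beta\|^2\le C\beta.$$
Since $\eta_0=0$, (8) gives $\|\nabla\Phi(x^\beta)\|\le C\beta$. By (10), $\lambda_0\nabla f_0(x^\beta)$ is bounded, and so is $\lambda_0$.

Thus Lemma 3 applies. For $i\in I_1$, the monotonicity of the gradient and the inclusion $v\in V$ give
$$(\nabla f_i(x^\beta),v)\ge(\nabla f_i(\bar x+y),v)\ge(b_i+H_iy,v)-C\|y\|^2\|v\|\ge-C\beta^2\|v\|.$$
Since $\lambda_i\le C/\beta$, (13) yields $\|v\|\le C\beta$. Hence $\|z^\beta\|\le C\beta$.

Now suppose that (20) fails. Then there is $w\in K(I_1)$ with $(c,w)<0$. By (7), $(b_i,w)=0$ for $i\in I_1$. For these $i$, we therefore have $g_i(\bar x+sw)=q_i(sw)=O(|s|^r)$ with $r=3$. For $C^{3,1}$ functions, we can take $r=4$, because the nonnegative function $q_i(sw)$ cannot have a leading cubic term. For all other $i$, we have $g_i^+(\bar x+sw)=O(s^2)$ as $s\downarrow0$. By (8),
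$$|\Phi(\bar x+sw)|\le Cs^r,\qquad\|\nabla\Phi(\bar x+sw)\|\le C(\eta_0+s^2).$$

Put $x(s)=\bar x+sw-\tau b_0$, where $\tau=2g_0^+(\bar x+sw)/\|b_0\|^2$ if $0\in I$ and $\tau=0$ otherwise. By the continuity of $\nabla f_0$, $x(s)\in M$ for small $s>0$. We always have $\tau=O(s^2)$, and $\tau=O(s^r)$ if $\eta_0>0$. Since $\nabla\Phi$ is locally Lipschitz,
$$\Phi(x(s))\le Cs^r+C(\eta_0+s^2)\tau+C\tau^2\le Cs^r.$$
Also, $F(x(s))=F(\bar x)+s(c,w)+O(s^2)$. Lemma 4(a) gives both lower estimates. ∎

**Corollary 2.** *Let conditions (3) hold, $\alpha u_0\ge1$, and $f_0,\dots,f_m\in C^{2,1}$. Then either $x^\beta=\tilde x$ for all small $\beta$ or $\|x^\beta-\tilde x\|\asymp\beta$.*

**Proof.** By Lemma 2, $\bar x=\tilde x$. By (3), $-c=(\alpha u_0-1)b_0+\alpha\sum_{i\ge1}u_ib_i$, where only indices from $I$ have nonzero coefficients. So (20) holds. Apply Theorem 2 and Lemma 4(b). ∎

**Remark.** For $C^{3,1}$ functions, $\sqrt\beta$ is never the exact order of $\|x^\beta-\bar x\|$. Note also that (20) holds whenever some constraint with $\bar\xi_i>0$ has a positive definite Hessian at $\bar x$, whether or not multipliers exist.

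## 4. A CP PROBLEM WITH POLYNOMIAL FUNCTIONS

A convex polynomial that is bounded below on a nonempty set given by finitely many convex polynomial inequalities attains its infimum there [16]. Apply this to $\|\xi\|^2$ under the constraints $f(x)\le\xi$ and $f_0(x)\le\delta$. We see that $\bar\xi$ always exists in a polynomial problem. A nonaffine convex polynomial has even degree, so we take the bound $d$ on the degrees to be even.

To verify (5), we use facial reduction [17], as was done for quadratic systems by Wang and Pang [18] and for polynomial systems in [7]. For $\bar\xi=0$, the required error bound follows from [7]. We give the argument because, for $\bar\xi\ne0$, the last inequality in (9) halves the order $p$. The example in the proof adapts the usual chain of inequalities from the theory of error bounds.

**Theorem 3.** *Let $f_0,\dots,f_m$ be convex polynomials of degree at most $d$, where $d\ge2$ is even, and let $f_1,\dots,f_m$ be nonconstant. Put $k=\min\{n,m+1\}$. Then*
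$$\|x^\beta-\bar x\|\le C\beta^{1/(d^k-1)}\quad\text{if }\bar\xi\ne0,\qquad\|x^\beta-\bar x\|\le C\beta^{1/(2d^k-1)}\quad\text{if }\bar\xi=0.$$
*For all $n,m\ge1$ and even $d\ge2$, each of these orders is attained in a problem in which $\bar x=\tilde x$ for every $\alpha>0$.*

**Proof.** By Theorem 1, the upper estimates will follow from (5) with $p=d^k$ and $p=2d^k$, respectively.

For $J\subset I$, put $Q_J(z)=\sum_{i\in J}[q_i(z)+(b_i,z)^2]$. This is a nonnegative convex polynomial of degree at most $d$. Its zero set $V_J$ is convex, contains the origin, and contains the whole line through any two of its points. So $V_J$ is a subspace. For any subspace $V$,
$$\rho(z,V\cap V_J)^d\le CQ_J(z)\qquad(z\in V,\ \|z\|\le1).\tag{22}$$
This inequality is due to Yang [19]; here is a short proof. A finite convex function that is constant on a line is constant on every parallel line. Hence, if $s=\rho(z,V\cap V_J)>0$, then $Q_J(z)=Q_J(sw)$ for a unit vector $w\in V$ orthogonal to $V\cap V_J$. By compactness, $Q_J(w)\ge\gamma$. The polynomial $\theta\mapsto Q_J(\theta sw)$ is nonnegative and nondecreasing on $[0,1]$, so (P) gives $Q_J(w)\le Cs^{-d}Q_J(sw)$. This proves (22).

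Call a pair $(V,r)$, where $V$ is a subspace and $r\ge2$, *admissible* if
$$\rho(z,V)\le C\Phi(x)^{1/r}\qquad\text{for all }x=\bar x+z\in M\text{ near }\bar x.$$
For such a pair, let $z'$ be the projection of $z$ onto $V$. By (9),
$$(b_i,z')\le g_i(\bar x+z')\le C\Phi(x)^{1/r}\qquad(i\in I).\tag{23}$$
Put $E(V)=\{i\in I:g_i=0\text{ on }\bar x+V\}$. By Gordan's theorem, one of the following two cases occurs.

1. There is $w\in V$ with $(b_i,w)<0$ for all $i\in I\setminus E(V)$; this includes the case $E(V)=I$. By (23), $\bar x+z'+A\Phi(x)^{1/r}w\in S$ for a large constant $A$ and all $x\in M$ near $\bar x$. Thus (5) holds with $p=r$.

2. There are a nonempty set $J\subset I\setminus E(V)$ and numbers $\theta_i>0$ such that $\sum_{i\in J}\theta_ib_i\perp V$. Then $\sum_J\theta_i(b_i,z')=0$ and $\sum_J\theta_iq_i(z')=\sum_J\theta_ig_i(\bar x+z')$. By (23), $Q_J(z')\le C\Phi(x)^{1/r}$. By (22), the pair $(V\cap V_J,rd)$ is admissible. Moreover, $E(V\cap V_J)\supset E(V)\cup J$. So passing to the new pair enlarges $E(V)$ and decreases $\dim V$.

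If $\bar\xi=0$, start from the pair $(\mathbb R^n,2)$. Case 2 can occur at most $k$ times, so we reach case 1 with $r\le2d^k$. If $\bar\xi\ne0$, start from $(V_{I_1},d)$, which is admissible by (9) and (22). The set $E(V_{I_1})$ contains $I_1$ and hence an index $i\ge1$. Since $f_i$ is nonconstant, $V_{I_1}\ne\mathbb R^n$. Case 2 can now occur at most $k-1$ times, and we reach case 1 with $r\le d^k$. Condition (5) remains valid when $p$ increases, so the upper estimates are proved.

For the examples, let $z$ be the difference between $x$ and the $k$th coordinate vector. Take $\delta=0$ and $\varepsilon\in\{0,1\}$, and put
$$f_1=\varepsilon+z_1^d,\qquad f_i=z_i^d-z_{i-1}\quad(2\le i\le k-1),\qquad f_0=\begin{cases}z_k^d-z_{k-1},&k\ge2,\\ z_1,&k=1.\end{cases}$$
Let any remaining constraint functions equal $z_1-1$. Then $\bar\xi=[\varepsilon,0,\dots,0]$ and $S=\{x:z_1=\dots=z_k=0\}$. By Lemma 2(a), $\bar x=\tilde x$, and this point corresponds to $z=0$.

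Define $x(s)$ by $z_k=-s$, $z_i=s^{d^{k-i}}$ for $i<k$, and $z_i=0$ for $i>k$. For small $s>0$,
$$x(s)\in M,\qquad F(x(s))\le F(\bar x)-\alpha s,\qquad\Phi(x(s))=2\varepsilon s^{d^k}+s^{2d^k}.$$
Lemma 4(a) gives the matching lower estimates. ∎

For quadratic functions, the order can be found for each individual problem. Starting from the set $I_1$ in (7), define
$$K_j=K(I_j),\qquad I_{j+1}=\{i\in I:(b_i,w)=0\text{ for all }w\in K_j\},\qquad j\ge1.$$
By (7), $I_1\subset I_2$. By induction, the sets $I_j$ increase and the cones $K_j$ decrease. Put
$$\kappa=\min\{j\ge1:(c,w)\ge0\text{ for all }w\in K_j\}.$$
In particular, $\kappa=1$ means that (20) holds. Unlike the degree of singularity of a system of inequalities [18], the number $\kappa$ depends on the function being minimized.

**Theorem 4.** *Let $f_0,\dots,f_m$ be convex polynomials of degree at most $2$. Then $\kappa$ is finite. Either $x^\beta=\bar x$ for all small $\beta$, which is possible only for $\kappa=1$, or*
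$$\|x^\beta-\bar x\|\asymp\beta^{1/(2^\kappa-1)}.$$

**Proof.** For each $i\in I\setminus I_{j+1}$, the cone $K_j$ contains a vector $w$ with $(b_i,w)<0$. Summing these vectors, we obtain $w^j\in K_j$ such that
$$(b_i,w^j)<0\qquad(i\in I\setminus I_{j+1}).\tag{24}$$
There is an index $j$ with $I_{j+1}=I_j$. For this $j$, any $w\in K_j$, and any $\varepsilon>0$, we have $\bar x+s(w+\varepsilon w^j)\in S$ for small $s>0$. Indeed, the functions $g_i$, $i\in I_j$, vanish on this ray, and the other active functions have negative derivatives along it. The optimality of $\bar x$ gives $(c,w+\varepsilon w^j)\ge0$. Letting $\varepsilon\to0$, we get $\kappa\le j$.

*Upper estimate.* We claim that, for each $j$ and each fixed $a\in K_j^\circ$,
$$(a,z)\le C\Phi(x)^{2^{-j}}\qquad\text{for }x=\bar x+z\in M\text{ near }\bar x.\tag{25}$$
By (9) and the formula for the polar, it suffices to show that $\|H_iz\|\le C\Phi(x)^{2^{-j}}$ for $i\in I_j$. For $j=1$, this follows from (9) and (21). If (25) holds for $j$ and $i\in I_{j+1}$, then $-b_i\in K_j^\circ$, so
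$$q_i(z)=g_i(x)-(b_i,z)\le C\Phi(x)^{2^{-j}}.$$
Now (21) completes the induction.

Put $t=\beta^{1/(2^\kappa-1)}$. From (6) and (25) with $a=-c$ and $j=\kappa$, we get $\Phi(x^\beta)^{2^{-\kappa}}\le Ct$. Hence
$$|(c,z^\beta)|+\|e(x^\beta)\|\le Ct.$$
Suppose that $\|z^\beta\|/t\to\infty$ along a sequence $\beta\to0$. We may assume that $z^\beta/\|z^\beta\|\to w$ and that the set $J=\{i:\lambda_i>0\}$ is fixed. Then $(c,w)=0$. By (11), $|(b_i,z^\beta)|\le Ct+C\|z^\beta\|^2$ for $i\in J$, so $(b_i,w)=0$ for these $i$.

Therefore, $(\nabla f_i(x^\beta),w)=(H_iw,z^\beta)$ for $i\in J$. This number is zero if $H_iw=0$ and is eventually positive otherwise. In addition, $(\nabla F(x^\beta),w)=(H_0w+2\alpha w,z^\beta)$ is eventually positive. This contradicts (10). Thus $\|z^\beta\|\le Ct$.

*Lower estimate.* For $\kappa=1$, apply Lemma 4(b). Let $\kappa\ge2$. The cone $K_{\kappa-1}$ contains a vector $w$ with $(c,w)<0$. Adding a large multiple of it to $w^{\kappa-1}$, we preserve (24) and obtain $(c,w^{\kappa-1})<0$. Put $w^0=-b_0$ if $0\in I_2\setminus I_1$ and $w^0=0$ otherwise. Define
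$$x(s)=\bar x+\sum_{j=0}^{\kappa-1}s_jw^j,\qquad s_{\kappa-1}=s,\qquad s_{j-1}=As_j^2,$$
where $A$ is a large constant. Then $F(x(s))\le F(\bar x)-\gamma s$ for small $s>0$. The inactive constraints remain inactive, and the active ones fall into three groups.

1. If $i\in I\setminus I_\kappa$, then $g_i(x(s))=s(b_i,w^{\kappa-1})+o(s)<0$.

2. If $i\in I_{j+1}\setminus I_j$, where $1\le j\le\kappa-1$, then $(b_i,w^l)=0$ for $l\ge j$ and $H_iw^l=0$ for $l>j$. Hence
$$g_i(x(s))=s_j^2\big[A(b_i,w^{j-1})+\tfrac12(H_iw^j,w^j)+o(1)\big].$$
For large $A$, this is negative if $j\ge2$, by (24), and also if $j=1$ and $i=0$. In the remaining case, it is $O(s_0)$.

3. If $i\in I_1$, then $g_i(x(s))=g_i(\bar x+s_0w^0)=O(s_0)$ and $q_i(x(s)-\bar x)=O(s_0^2)$. If $0\in I_1$, then $w^0=0$ and $g_0(x(s))=0$.

Thus $x(s)\in M$ and $\eta_0g_0(x(s))=0$. By (8), $\Phi(x(s))=O(s_0^2)=O(s^{2^\kappa})$. Lemma 4(a) gives $\|z^\beta\|\ge\gamma t$. ∎

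The examples of Theorem 3 with $d=2$ show that every positive integer occurs as $\kappa$ in a problem with inconsistent constraints.

## 5. A CP PROBLEM WITH INSUFFICIENT SMOOTHNESS

If one derivative is removed from the assumptions of Theorem 1 or Corollary 2, the whole gain in the exponent can be lost.

**Theorem 5.** *For every integer $p\ge2$, there is a problem (1) in $\mathbb R^3$ with inconsistent constraints and functions of class $C^{p-1,1}$ such that, for $\delta=0$ and $\alpha=1$, condition (5) holds, $\bar x=\tilde x$, and*
$$\|x^\beta-\tilde x\|\asymp\beta^{1/(2(p-1))}.$$
*For $p=2$, this problem also satisfies (3) with $\alpha u_0>1$.*

**Proof.** Put $z=x-[0,-1,1]$ and $G=z_2+z_1^2$. Take $\chi\in C^\infty(\mathbb R)$ with compact support in $(-1,1)$ such that $\chi(0)=0$ and $\chi'(0)=1$. Define
$$B(z_1,z_2)=\begin{cases}z_2^p\,\chi(z_1/\sqrt{z_2}),&z_2>0,\\0,&z_2\le0,\end{cases}\qquad\omega=(G^+)^p+\varepsilon B.$$
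For $z_2>0$, we have $|\partial_1^i\partial_2^jB|\le C_{ij}z_2^{p-j-i/2}$. So the derivatives of order less than $p$ tend to zero as $z_2\downarrow0$, and those of order $p$ remain bounded. Hence $B$ and $\omega$ belong to $C^{p-1,1}$.

On the segment $z_2=1$, $|z_1|\le1$, the Hessian of $G^p$ in $z_1,z_2$ is positive definite. Fix $\varepsilon>0$ so small that, on this segment, the Hessian of $\omega$ is positive definite and $\omega\ge G^p/2$. The identity $\omega(sz_1,s^2z_2)=s^{2p}\omega(z_1,z_2)$, $s>0$, extends both properties to the set $\Omega=\{z_2>0,\ z_1^2\le z_2\}$.

Every nonzero point of the plane either is interior to $\Omega$ or has a neighborhood in which $\omega=(G^+)^p$. Therefore, $\omega$ is convex on every line that misses the origin and, by continuity, on the whole plane. Moreover, $\omega\ge(G^+)^p/2$, and $\omega=0$ where $G\le0$.

Let $f_0=-z_3$ and $f_1=1+\omega$. For $p=2$, add the constraint function $f_2=G$. Then
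$$M=\{z_3\ge0\},\qquad S=\{G\le0,\ z_3\ge0\},\qquad\Phi=2\omega+\omega^2+\theta(G^+)^p,$$
where $\theta=1$ for $p=2$ and $\theta=0$ otherwise. On $M$, we have $\rho(x,S)\le G^+$, so (5) holds. Both $\bar x$ and $\tilde x$ equal $[0,-1,1]$, and $c=[0,-2,1]$. For $p=2$, conditions (3) hold with $u_0=u_2=2$ and $u_1=0$. The upper estimate follows from (5) and (6).

Let $z_1,z_2,z_3$ now denote the coordinates of $z^\beta$. Since $\partial_3F>0$ on $M$ and $\Phi$ does not depend on the third variable, $z_3=0$. Lemma 4(a), applied to $x(s)=\bar x+[0,s,0]$, gives
$$2z_2=-(c,z^\beta)\ge\gamma\beta^{1/(p-1)}.$$
The first two equations in (10) give
$$\frac{z_1}{1-z_2}=-\frac{\partial_1\Phi(x^\beta)}{\partial_2\Phi(x^\beta)}.$$
Suppose that $z_1/\sqrt{z_2}\to0$ along a sequence $\beta\to0$. Direct differentiation yields
$$\partial_1\Phi(x^\beta)=(2\varepsilon+o(1))z_2^{p-1/2},\qquad\partial_2\Phi(x^\beta)=((2+\theta)p+o(1))z_2^{p-1}.$$
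Then $z_1/\sqrt{z_2}\to-2\varepsilon/((2+\theta)p)\ne0$, a contradiction. Hence $|z_1|\ge\gamma\sqrt{z_2}\ge\gamma\beta^{1/(2(p-1))}$. ∎
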